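# Optimal Exponents for Symmetric Nogood Derivation in Planning with Binarized Neural Network Transition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a pseudo-Boolean solver can gain by copying nogoods across time steps when it proves that a planning problem with a binarized neural network (BNN) transition model is infeasible. Consider problems of polynomial size with $n$ state variables, at most $n$ free action variables and horizon $H$. With copying, repeated squaring gives refutations of length $O(8^n\log H)$. We show that the base 8 is optimal. For every $\varepsilon>0$ we construct fully connected BNNs for which every refutation has length at least $\min\{H/n^5,8^{(1-\varepsilon)n}\}$, even in semantic cutting planes with arbitrary coefficients. For problems with an inductive invariant of polynomially many clauses, the optimal base is 4. In particular, on some problems that need only polynomial work per time step, copying saves at most a factor polynomial in $n$ at every horizon up to $4^{(1-\varepsilon)n}$.

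**Keywords:** automated planning · binarized neural networks · pseudo-Boolean solving · cutting planes · symmetry · proof complexity

## 1 Introduction

A planning problem whose transition function is a binarized neural network (BNN) can be written as a 0–1 linear program with one copy of the network per time step [17]. Say, Devriendt, Nordström and Stuckey [16] found that the pseudo-Boolean solver RoundingSat [6] performs very well on this model. They also exploited its repetitive structure: a nogood derived from the constraints of some time steps remains valid when it is shifted to other time steps. Adding these *symmetric nogoods* sometimes reduced the running time by three orders of magnitude, and they proposed the technique as a direction for further work on long horizons.

In this paper, we determine how far the technique can go in the worst case. A shifted nogood can be combined with the original and shifted again, so the number of time steps covered can double repeatedly. This makes the length of a refutation logarithmic in the horizon $H$. However, the direct way of doubling examines all triples of states, which takes $8^n$ inferences for $n$ state variables. One might expect cutting planes to do much better, since a single inequality can summarize many states and many time steps.

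We show that it cannot. For problems of polynomial size with at most $n$ free action variables, we prove the following bounds on the worst-case length of a refutation with symmetric nogoods. They hold for every fixed $\varepsilon>0$ and infinitely many $n$.

| Class of problems | Upper bound | Lower bound |
|---|---|---|
| All infeasible problems | $O(8^n\log H)$ | $\min\{H/n^5,\ 8^{(1-\varepsilon)n}\}$ |
| Problems with an inductive invariant of $n^{O(1)}$ clauses | $4^n n^{O(1)}\log H$ | $\min\{H/n^5,\ 4^{(1-\varepsilon)n}\}$ |

The lower bounds allow every sound inference from two linear inequalities and every policy for choosing which nogoods to shift. The problems in the second row can be refuted in $Hn^{O(1)}$ lines without any shifts. On these problems, symmetric nogoods therefore give no substantial saving until the horizon approaches the square of the number of states. Our networks are constructed rather than trained, and the lower bounds are informative only for horizons above $n^5$.

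Section 2 defines the planning problem and the proof system. Section 3 proves the upper bounds. Section 4 constructs two planning problems, and Section 5 proves the lower bounds for them. Section 6 discusses related work and open questions.

## 2 Planning with BNN Transition Models and Symmetric Nogoods

We first recall the model of [16, 17] and then formalize the symmetric reasoning of [16].

### 2.1 Problem Definition

A planning problem consists of $n$ Boolean state variables, Boolean action variables, linear constraints $C$ on states and actions, a BNN that computes the next state, an initial state, linear goal constraints and a horizon $H$. It is *feasible* if some sequence of $H$ actions respects $C$ and leads from the initial state to a goal state. Rewards play no role here.

Consecutive layers of the BNN are fully connected by weights $\pm1$. After batch normalization, a neuron with inputs $Z_i\in\{0,1\}$, weights $w_i$ and integer bias $B$ is active exactly when $\sum_i w_i(2Z_i-1)+B\ge0$.

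As in the hardness proof of [16], some action variables may be *copies*, which $C$ equates with a state variable or with an action variable that is not a copy. The other action variables are *free*.

The 0–1 model has initial constraints, goal constraints, and a set $T_t$ of linear constraints for each step $t\in\{1,\dots,H\}$. The variables of step $t$ are the state vectors $Y_t$ and $Y_{t+1}$, the actions and the neuron activations. The set $T_t$ contains $C$, equations linking the input and output layers to the states and actions, and two inequalities per neuron that force its value. Equations count as pairs of inequalities. The *size* $S$ of the problem is the number of variables and constraints of one step plus the number of goal constraints.

An *inductive invariant* is a set of clauses over the state variables whose conjunction holds initially, is preserved by every transition that respects $C$, and fails in every goal state.

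### 2.2 Refutations with Symmetric Nogoods

A *refutation* is a sequence of linear inequalities over the variables of the model, called *lines*, that ends with $0\ge1$. Its *length* is the number of lines. Some lines carry a *window* $[l,u]\subseteq[1,H]$ and are called *movable*. Each line is obtained by one of three rules.

- **Axiom.** The line is a constraint of the model. A constraint of $T_t$ has window $[t,t]$. Initial and goal constraints have no window.
- **Inference.** The line is implied over $\{0,1\}$ by at most two earlier lines. It may carry the window $[l,u]$ if these premises have windows inside $[l,u]$ and all its variables belong to steps $l,\dots,u$.
- **Shift.** The line results from an earlier line with window $[l,u]$ by adding $\Delta$ to every time index. Its window is $[l+\Delta,u+\Delta]$, which must lie in $[1,H]$.

The inference rule is that of semantic cutting planes, and it includes addition, division, saturation, weakening and resolution. Windows record the information that the marker literals of [16] track. Treating the initial state as assumptions corresponds to using the initial constraints only at the end. The strategies **All** and **Propagate** of [16] are two policies for applying the shift rule.

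*Example 1.* Suppose that $n=1$, the initial state is 0, the goal is 1, and $T_1$ yields $Y_2\le Y_1$. A shift gives $Y_3\le Y_2$, and addition gives $Y_3\le Y_1$. Another shift and addition give $Y_5\le Y_1$. Continuing in this way refutes the problem in $O(\log H)$ lines. □

## 3 Upper Bounds

In this section, we extend Example 1 by the classical method of repeated squaring [4].

**Theorem 1.** *An infeasible problem of size $S$ with $n$ state variables, at most $n$ free action variables and horizon $H\ge2$ has a refutation of length $O(4^nS+8^n\log H)$. If it has an inductive invariant of $c$ clauses, it has a refutation of length $O(4^n(S+c\log H))$.*

*Proof.* For each state $\sigma$ and assignment $a$ to the free actions, we first evaluate step 1. The statement that $(\sigma,a)$ forces literals $\ell_1,\dots,\ell_j$ is the inequality $jd+\sum_i\ell_i\ge j$, where $d$ is the Hamming distance from $(\sigma,a)$. One inference with a constraint of $T_1$ adds the next literal. Hence $O(S)$ lines either exclude $(\sigma,a)$ or determine its successor. This takes $O(4^nS)$ lines in total.

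Let $\mathcal N_h$ consist of the clauses "$Y_1\ne\sigma$ or $Y_{h+1}\ne\sigma'$" for which no $h$ steps lead from $\sigma$ to $\sigma'$. Resolving out $a$ gives $\mathcal N_1$ in $O(8^n)$ lines.

Given $\mathcal N_h$ and $\mathcal N_{h'}$ with $h+h'\le H$, shift the latter by $h$. Consider a pair $(\sigma,\sigma')$ excluded by $\mathcal N_{h+h'}$. For every middle state $\mu$, an available clause excludes $(\sigma,\mu)$ or $(\mu,\sigma')$. Resolving out $\mu$ for all pairs gives $\mathcal N_{h+h'}$ in $O(8^n)$ lines.

After $O(\log H)$ such combinations we have $\mathcal N_H$. Together with the initial and goal constraints, it excludes every value of $Y_{H+1}$. A further $O(2^n)$ lines give $0\ge1$.

Given an invariant, use instead the clauses "$Y_1\ne\sigma$ or $Q(Y_{h+1})$", where $\sigma$ satisfies the invariant and $Q$ is one of its clauses. A middle state that violates the invariant is excluded by a clause for the first interval. Any other middle state is handled by a shifted clause for the second interval. The base case and each combination now take $O(c4^n)$ lines. □

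## 4 Two Planning Problems

In this section, we construct the problems that match Theorem 1.

**Parameters.** Fix $0<\varepsilon<1$ and let $\gamma=\varepsilon/10$. Let $p$ be a sufficiently large even integer, and put
$$b=2\lceil(20/\gamma)\log_2p\rceil,\qquad n=bp+1.$$
Constants in asymptotic notation may depend on $\varepsilon$.

For each $q\in\mathbb Z_p$, choose a set $\Gamma(q)\subseteq\mathbb Z_p$ of constant size that contains $q-1$ and $q$, such that
$$|A|\ge\gamma p\quad\Longrightarrow\quad\Big|\bigcup_{q\in A}\Gamma(q)\Big|\ge(1-\gamma)p.\tag{1}$$
Such sets exist. If we add $\lceil2/\gamma^2\rceil$ independent random elements to each set $\{q-1,q\}$, a union bound over pairs of subsets shows that (1) fails with probability at most $4^pe^{-2p}<1$.

**Rules.** A state consists of a flag and $p$ *blocks* of $b$ bits each. Let $z_q$ and $z'_q$ be the parities of block $q$ before and after a step. The two problems differ only in which of the following rules they use.

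- The *parity rule* requires $z_{2i}\oplus z_{2i+1}=z'_{2i+1}\oplus z'_{2i+2}$ for $0\le i<p/2$.
- The *spreading rule* allows $z'_q=1$ only if $z_j=1$ for some $j\in\Gamma(q)$.

Each condition involves $O(\log n)$ bits. Writing out the truth tables expresses the rule as a formula $\Phi$ of $n^{O(1)}$ clauses with no auxiliary variables.

**Construction.** The *parity problem* and the *spreading problem* are defined as follows.

1. There are $n-1$ free action variables, which propose the next values of the blocks.
2. Every state variable and free action variable has one copy. These equations are the only constraints in $C$.
3. The single hidden layer has two identical neurons for the flag, two for each free action variable, and two for each clause of $\Phi$. The latter evaluate their clause on the current and proposed blocks.
4. The output layer copies the proposed blocks into the next state. The next flag is the conjunction of the current flag and all clauses of $\Phi$.
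5. The initial state has flag 1 and all other bits 0. The only goal state differs from it in the last bit of block 0.

Steps 2 and 3 use the duplication idea of [16]. The inputs of every neuron come in equal pairs, and two weights $\pm1$ give a pair the effective weight $0$, $2$ or $-2$. A fully connected neuron can therefore compute any conjunction or disjunction of literals. Both problems have size $n^{O(1)}$.

The flag never returns from 0 to 1, so a plan must obey the rule at every step. The parity rule preserves the total parity of the blocks. The spreading rule preserves the property that all blocks are even. Thus both problems are infeasible for every $H$.

**Proposition 1.** *The spreading problem has an inductive invariant of $n^{O(1)}$ clauses, and a refutation of length $Hn^{O(1)}$ without shifts.*

*Proof.* The invariant says that every block is even if the flag is 1. It has $p2^{b-1}$ clauses.

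Consider step $t$. Two identical neurons are proved equal by one inference in each direction. Adding the equations between paired inputs to the neuron constraints removes all inputs of effective weight 0. In $n^{O(1)}$ lines we then derive that the flag at time $t+1$ implies both the flag at time $t$ and every clause of $\Phi$ on the blocks at times $t$ and $t+1$.

Each invariant clause at time $t+1$ follows from some of these clauses and some invariant clauses at time $t$, which together mention $O(\log n)$ variables. Exhaustive resolution derives it in $n^{O(1)}$ lines. At time $H+1$ the invariant contradicts the goal. □

## 5 Lower Bounds

In this section, we prove the main result.

**Theorem 2.** *Fix $0<\varepsilon<1$. For all sufficiently large even $p$ and every horizon $H$:*

*(a) every refutation of the parity problem has length at least $\min\{H/n^5,8^{(1-\varepsilon)n}\}$;*

*(b) every refutation of the spreading problem has length at least $\min\{H/n^5,4^{(1-\varepsilon)n}\}$.*

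The proof tests the refutation on sequences that break the rule at a single step $v$. A movable line can detect this fault from a distance only by specifying almost an entire state before $v$, which we call a *wall*. Under the parity rule it also needs a wall after $v$. An inference that moves a wall to a distant time therefore specifies two states for the spreading problem and three for the parity problem. A short refutation has too few such inferences to match randomly chosen states. The main difficulty is that it could place walls at times when the same state recurs. We prevent this by changing the test sequence as we walk through the refutation.

Let $r=2$ for the parity problem and $r=1$ for the spreading problem. Put
$$M=40n,\qquad k=n^{31},\qquad \pi=2^{-(1-9\gamma)n},\qquad D=\begin{cases}p^2M&\text{if }r=2,\\0&\text{if }r=1.\end{cases}$$
Assume for a contradiction that some refutation has length $L<\min\{H/n^5,2^{(r+1)(1-\varepsilon)n}\}$. Then
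$$L\pi^{r+1}\le2^{-2\gamma n}.\tag{2}$$

### 5.1 Unfolding the Refutation

Set all clause neurons and all variables that carry the flag to 1. Identify every other variable with the state bit that it carries. In particular, the free actions of step $t$ become the blocks at time $t+1$. This substitution preserves inferences and commutes with shifts.

Each line is now an inequality $f(x)\ge\theta$ on a *sequence* $x$, which assigns a value in $\{0,1\}^b$ to each block $(t,q)$ with $1\le t\le H+1$. A sequence that obeys the rule at step $t$ satisfies $T_t$. It is *legal* if it obeys the rule at every step, whatever its first and last states are. A block is *inner* if $2\le t\le H$. The *distance* between two blocks is the absolute difference of their times.

**Nodes.** A *node* is a pair $(i,\tau)$, which stands for line $i$ shifted by $\tau$. If the line is movable, $\tau$ may be any shift that keeps its window in $[1,H]$. Otherwise $\tau=0$. If line $i$ is inferred, the *children* of $(i,\tau)$ are the nodes $(j,\tau)$ for its premises $j$. If line $i$ is line $j$ shifted by $\Delta$, the only child is $(j,\tau+\Delta)$.

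A sequence that violates a node other than an axiom also violates a child of that node. By induction, legal sequences satisfy all nodes of movable lines. In particular, the last line is not movable. We call its node the *root*.

**Special Blocks.** The *track* of block $(t,q)$ is $q-t\bmod p$, so every track has one block at each time. Given a node, the *weight* $w$ of a block is the sum of the absolute values of its $b$ coefficients. Its *corner* is the value with a 1 exactly where the coefficient is negative. This value minimizes the contribution of the block to $f$.

On each track, order the blocks of positive weight by decreasing weight, breaking ties by time. The first $M$ of them, or all if there are fewer, are *special*. A node has at most $pM$ special blocks, and they move with it under shifts.

A node is *anchored* if its line is not movable or it has a special block at time 1 or $H+1$. An *entry* is a child of an anchored node. There are at most $2pML$ anchored nodes and at most $4pML$ entries.

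### 5.2 Choosing the Test Sequences

A *colour* is an equivalence class of $\{0,1\}^b$ under complementing all bits and under flipping the last bit. There are $2^{b-2}$ colours. Since $b$ is even, each colour consists of a complementary pair of even strings and a complementary pair of odd strings.

We give each track a *palette* of $k$ colours. A set of one or two nodes is *$s$-rich* if, on at least $(1-7\gamma)p$ tracks, the corners of the special blocks of these nodes include $s$ distinct colours from the palette of the track. A line is *live* if one of its nodes is $r$-rich, and a node is live if its line is. Let $\Lambda=4L\pi^r$.

**Lemma 1.** *The palettes can be chosen so that no node forms an $(r+1)$-rich set with one of its children, at most $\Lambda$ lines are live, and at most $4pM\Lambda$ entries are live.*

*Proof.* Choose the palettes independently and uniformly. Two nodes have at most $2M$ special corners on a track. The palette contains $s$ distinct colours among them with probability at most
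$$(2Mk/2^{b-2})^s\le2^{-s(1-\gamma)b},$$
because $8Mk\le p^{40}\le2^{\gamma b}$.

When the nodes are shifted together, richness depends only on the shift modulo $p$. For $1\le s\le3$, some shift is therefore $s$-rich with probability at most
$$p\,2^p\,2^{-s(1-\gamma)(1-7\gamma)bp}\le\pi^s.$$

Up to shifts there are at most $2L$ pairs of a node and a child. By (2), the first property fails with probability $o(1)$. By Markov's inequality, each of the other two fails with probability at most $1/4$. □

Fix such palettes. Let $\mathcal R$ consist of

- the anchored nodes, and
- the live nodes that have a special block within distance $D\Lambda$ of a special block of a live entry.

A node of the second kind is determined by an entry, a special block of that entry, a time offset, a live line and a special block of that line. There are thus at most $4(pM)^3\Lambda^2(2D\Lambda+1)$ such nodes. By (2), we have $\Lambda^2\le16L2^{-2\gamma n}$. If $D\ne0$, then $r=2$ and $\Lambda^3=64L(L\pi^3)^2\le64L2^{-4\gamma n}$. In both cases there are at most $L$ nodes of the second kind.

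Let $\mathcal R^+$ consist of the nodes in $\mathcal R$ and their children. Then
$$|\mathcal R^+|\le9pML\le2^{4n}.\tag{3}$$
At most $9pML\cdot pM\cdot(2p+1)\le n^5L<H$ times lie within distance $p$ of a special block of a node in $\mathcal R^+$. Fix a time $v\in[1,H]$ that is not among them.

A *test sequence* is a sequence with the following properties.

- It begins with the blocks of the initial state and ends with those of the goal state.
- The colour of each inner block belongs to the palette of its track.
- A block is odd exactly when it is later than $v$ and lies on the track of $(H+1,0)$.

A test sequence obeys the rule at every step except $v$. Each inner block has $K=2k$ possible values, which come in complementary pairs and can be chosen independently of the other blocks.

### 5.3 Walls

Fix a node and a test sequence $x$. The *excess* of a block is its contribution to $f(x)$ minus the contribution of its corner. A block of weight $w>0$ is *high* if its excess is at least $w/2$. The sequence is *balanced* for the node if, on every track and for every $j>M$ up to the number of blocks of positive weight, at least $j/4$ of the first $j$ blocks in the weight order are high.

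A block is *stuck* if it is special and its value is its corner. A *wall* is a set of at least $(1-2\gamma)p$ stuck blocks that lie on distinct tracks and within distance $D$ of each other.

*Example 2.* Let $x$ violate the clause "$Y_1\ne\sigma$ or $Y_{h+1}\ne\sigma'$" from Theorem 1. Then the blocks at time 1 form a wall, and so do those at time $h+1$. □

**Lemma 2.** *Let $u\in\mathcal R^+$ be a node of a movable line, and let $x$ be a test sequence that violates $u$ and is balanced for $u$. Then there is a wall before time $v$. For the parity problem, there is also a wall after time $v$.*

*Proof.* Join $(t,q)$ to $(t+1,q')$ if $z_q$ and $z'_{q'}$ occur in a common condition of the rule. A *path* follows such links forward in time. Under both rules, every track is a path, and every block has a path to every block that is at least $p-1$ steps later.

Let $e^*$ be the odd block at time $v+1$. A *repair* is a path from time 1 to $e^*$, with $e^*$ omitted. For the parity problem, a path from $e^*$ to time $H+1$, with $e^*$ included, is also a repair. Changing the parities of exactly the blocks of a repair gives a legal sequence. In the first case the odd blocks form one path through all times. In the second case they form the symmetric difference of two paths that start at $e^*$.

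We claim that every repair contains a stuck block. Suppose that one does not, and give all blocks their repaired parities as follows.

- Replace each high block by its corner, flipping the bit of least absolute coefficient if the parity requires it. This lowers $f$ by at least $(1/2-1/b)w$.
- In each remaining special block of the repair, flip a bit that differs from the corner. This does not raise $f$.
- In each other block of the repair, flip the bit of least absolute coefficient. This raises $f$ by at most $w/b$.

By balance, for every $\lambda>0$ the number of high blocks of weight at least $\lambda$ is at least a quarter of the number of non-special blocks of weight at least $\lambda$. Integrating over $\lambda$ shows that the high blocks have at least a quarter of the total weight of the non-special blocks. Since $(1/2-1/b)/4\ge1/b$ for $b\ge10$, the value of $f$ has not increased. A legal sequence thus violates $u$, which is impossible. This proves the claim.

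For the parity problem, divide the times of the special blocks into clusters, starting a new cluster whenever the gap exceeds $p$. Each cluster spans a distance of at most $p^2M=D$. By the choice of $v$, it lies on one side of $v$ at distance more than $p$.

Suppose that every cluster before $v$ has a track without a stuck block in that cluster. Follow these tracks through the clusters and change tracks in the gaps, each of which contains at least $p$ consecutive times without special blocks. This gives a repair without a stuck block. Hence some cluster before $v$ has a stuck block on every track, and it contains a wall. The same argument applies after $v$.

For the spreading problem, suppose that every time before $v$ has fewer than $(1-2\gamma)p$ stuck blocks. If $v-p\le1$, the track of $e^*$ gives a repair without a stuck block. Otherwise, let $A_t$ be the set of blocks at time $t$ that have a path to $e^*$ containing no stuck block. Then $|A_{v-p}|=p$. By (1), $|A_{t+1}|\ge\gamma p$ implies $|A_t|\ge(1-\gamma)p-(1-2\gamma)p=\gamma p$. So $A_1$ is nonempty, which again contradicts the claim. □

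### 5.4 Walking Through the Refutation

A *collision* is a pair of distinct inner blocks on one track that have the same colour. A *double collision* consists of collisions $(e,e')$ and $(g,g')$ on different tracks, where $g$ is within distance $D$ of $e$ and $g'$ is within distance $D$ of $e'$.

**Lemma 3.** *There are nodes $u_0,\dots,u_\ell$ and test sequences $x^1,\dots,x^\ell$ with the following properties.*

1. *The node $u_0$ is the root, each $u_j$ is a child of $u_{j-1}$, and $u_\ell$ is the only one of these nodes outside $\mathcal R$.*
2. *The sequence $x^j$ violates $u_j$ and is balanced for $u_j$.*
3. *Under $x^j$, the special blocks of $u_{j-1}$ and $u_j$ together contain no double collision.*
4. *For $1\le j<\ell$, the sequences $x^j$ and $x^{j+1}$ agree on the special blocks of $u_j$.*

*Proof.* We first treat each track separately. A *row* is a choice of one of the $K$ values for each inner block of the track, so a test sequence consists of one row per track. Put $\delta=2^{-4n-2}$ and $\eta=2K^{-1/3}$. A nonempty set $X$ of rows is *diffuse* with *core* $I$ if

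- $I$ is a set of at most $2M$ inner blocks on which all rows of $X$ agree, and
- any two distinct inner blocks that are not both in $I$ collide in at most an $\eta$ fraction of $X$.

**Finding Diffuse Sets.** Let $B$ contain at least a $\delta$ fraction of all rows, and let $I_0$ be a set of at most $M$ inner blocks. We show that $B$ has a diffuse subset whose core contains $I_0$.

Keep the rows of $B$ that have the most common assignment to $I_0$. The resulting set $B_0$ has density at least $\delta$ among all rows with this assignment. Choose a maximal set $J$ of further inner blocks such that some assignment to $J$ is shared by at least a $K^{-2|J|/3}$ fraction of $B_0$. Let $X$ be the set of rows of $B_0$ that share it.

We have $\delta K^{-2|J|/3}\le K^{-|J|}$, so $|J|\le M$. By maximality, any assignment to $j\ge1$ further blocks has probability less than $K^{-2j/3}$ in $X$. A pair with exactly one block in $I_0\cup J$ therefore collides with probability at most $2K^{-2/3}\le\eta$. A pair with neither block in $I_0\cup J$ collides with probability at most $2K\cdot K^{-4/3}=\eta$. So $X$ is diffuse with core $I_0\cup J$.

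**Deleting Rows.** The excesses of two complementary values sum to the weight of the block. In a uniformly random row, the inner blocks of positive weight are thus high independently, each with probability at least $1/2$. A track has only two other blocks. By Hoeffding's inequality, the balance condition for a given node and a given $j>M$ fails with probability at most
$$\exp\big(-2(j/4-1)^2/(j-2)\big)\le e^{-2j/25}.$$
Delete all rows that fail a balance condition for some node of $\mathcal R^+$. By (3), they form a fraction of at most $2^{4n}\cdot13e^{-3.2n}\le1/4$.

Now process the nodes of $\mathcal R^+$ in increasing order of line number. Let $P_u$ be the set of rows that remain when node $u$ is reached. A *witness* for a row $y\in P_u$ at $u$ is a diffuse set $X\subseteq P_u$ such that

- the core of $X$ contains the inner special blocks of $u$ on this track, and
- $y$ belongs to $X$, and no row of $X$ contributes more than $y$ to the left-hand side of $u$.

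Fix a witness for every row that has one, and delete the other rows.

Less than a $\delta$ fraction of all rows is deleted at $u$. Otherwise the deleted rows would contain a diffuse set with a suitable core, and this set would be a witness for its own row of largest contribution. By (3), at least half of all rows remain at the end.

**The Walk.** At the current node $u$, we maintain a diffuse set $X_\kappa$ with core $I_\kappa$ for each track $\kappa$, subject to the following conditions.

- Each $X_\kappa$ is contained in the set $P_u$ of its track.
- Every sequence in $\prod_\kappa X_\kappa$ violates $u$.
- The cores contain all inner special blocks of $u$, and together they contain no double collision.

The root is violated by every sequence and has no special blocks. There we take the sets $P_u$ themselves with empty cores. They are diffuse, since a pair collides in them with probability at most $4/K\le\eta$.

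Suppose that $u\in\mathcal R$. Then $u$ is not an axiom. Indeed, an axiom violated by a test sequence belongs to $T_v$. It is not constant, because legal sequences satisfy it. It therefore has a special block at time $v$ or $v+1$, which the choice of $v$ excludes.

Draw rows $x_\kappa\in X_\kappa$ independently and uniformly. The children of $u$ were processed before $u$, so $x_\kappa$ has a witness at each child. Let $F_\kappa$ be the union of $I_\kappa$ and the cores of these witnesses. It has at most $6M$ blocks and depends only on $x_\kappa$.

The old cores contain no double collision. So in any double collision within $\bigcup_\kappa F_\kappa$, one of the two pairs, say $(g,g')$ on track $\kappa'$, is not contained in $I_{\kappa'}$. Let $(e,e')$ on track $\kappa$ be the other pair, and condition on $x_\kappa$. There are at most $(6M)^2$ choices of $(e,e')$, and for each of them at most $(2D+1)^2$ choices of $(g,g')$. By independence, each such $(g,g')$ collides with probability at most $\eta$. The probability of a double collision is therefore at most
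$$p^2(6M)^2(2D+1)^2\eta=O(n^{10-31/3})<1.$$

Choose an outcome without a double collision as the next test sequence. It violates a child of $u$. Move to this child, and take the witnesses of the chosen rows at this child as the new sets $X_\kappa$. Every sequence in their product violates the child, because its left-hand side is a sum over the tracks. The other two conditions hold by construction.

Line numbers decrease along the walk, so it eventually leaves $\mathcal R$. This gives property 1. Properties 2 and 3 follow from the deletion of unbalanced rows and the choice of outcomes. Property 4 holds because the cores fix the inner special blocks, and the other blocks never vary. □

### 5.5 Proof of Theorem 2

Take the walk of Lemma 3. Let $u_i$ be its last anchored node. It exists because the root is anchored, and $i<\ell$ because $u_\ell\notin\mathcal R$. For $j>i$, the line of $u_j$ is movable and all special blocks of $u_j$ are inner. By Lemma 2, under $x^j$ the node $u_j$ has a wall $W_j$ before $v$. If $r=2$, it also has a wall $W'_j$ after $v$.

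We use the following observation. Suppose that, under one test sequence, one or two nodes have $s\le3$ pairwise disjoint walls of inner blocks, and that these walls together contain no double collision. Then the nodes form an $s$-rich set. To see this, note that at least $(1-6\gamma)p$ tracks meet all $s$ walls. For each pair of walls, at most one track has the same colour in both, since two such tracks would give a double collision. At least $(1-6\gamma)p-3\ge(1-7\gamma)p$ tracks remain. On each of them, the $s$ stuck blocks are special blocks whose corners have distinct colours from the palette.

By this observation and property 3, every $u_j$ with $j>i$ is $r$-rich and hence live. In particular, $u_{i+1}$ is a live entry. These nodes belong to distinct lines, so $\ell-i\le\Lambda$.

Now let $i<j<\ell$. By property 4, the walls of $u_j$ remain walls under $x^{j+1}$. Suppose that $W_j$ and $W_{j+1}$ were disjoint. Together with $W'_j$ when $r=2$, they would be $r+1$ pairwise disjoint walls. By property 3 and the observation, $\{u_j,u_{j+1}\}$ would be $(r+1)$-rich, contrary to Lemma 1.

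So $W_j$ and $W_{j+1}$ share a block, and every block of $W_{j+1}$ is within distance $D$ of a block of $W_j$. It follows that the live node $u_\ell$ has a special block within distance $D\Lambda$ of a special block of the live entry $u_{i+1}$. Hence $u_\ell\in\mathcal R$, which contradicts property 1. □

Combining Theorems 1 and 2 with Proposition 1 describes the spreading problem at all horizons.

**Corollary 1.** *For $H\ge2$, the shortest refutation of the spreading problem has length between $\min\{H,4^{(1-\varepsilon)n}\}/n^5$ and $\min\{H,4^n\log H\}\cdot n^{O(1)}$. For $H\le4^{(1-\varepsilon)n}$, the shift rule shortens it by a factor of at most $n^{O(1)}$.*

## 6 Related Work, Conclusions and Future Work

Copying learned constraints across time steps goes back to Shtrichman's work on bounded model checking [18]. It has since been studied for SAT [12], for answer set programming [15] and, in the setting of this paper, by Say et al. [16]. These works establish soundness and report experiments. The shift rule is a special case of Krishnamurthy's local symmetry rule [13]. Exponential lower bounds are known for resolution with such rules [1, 20], and Gaevoy [7] gives a recent account. They concern neither cutting planes nor the dependence on a horizon.

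For cutting planes without shifts, Pudlák [14] proved exponential lower bounds, and Sokolov [19] obtained bounds of the form $2^{\Omega(n)}$ for formulas with $n$ variables. A bound without shifts can be transferred by dividing it by $H$, since the nodes of Section 5.1 form a refutation without shifts of length at most $HL$. This cannot give Theorem 2. Without shifts, excluding states backwards from the goal takes only $O(4^nS)$ lines per step, and the spreading problem needs only $n^{O(1)}$ lines per step. We know of no earlier lower bound with an optimal exponent for the shift rule, even in resolution.

Several of our ingredients come from earlier work.

- The parity rule gives a Tseitin formula on a long, narrow graph, as in [2, 5]. Walls resemble the cordons of de Rezende et al. [5].
- The spreading rule gives a pebbling formula with parities substituted for its variables [3].
- Deleting a few rows at every node follows bottleneck counting [11, 19] and dag-like lifting [8]. A version of the latter with many parties appears in [9].
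- The maximality argument that produces diffuse sets is the density argument of [10].

The new steps are the proof that valid inequalities need walls, the avoidance of double collisions, and the count of the shifts that a refutation can reach.

In conclusion, consider problems of polynomial size with at most $n$ free action variables. The worst-case cost of making a refutation logarithmic in the horizon by symmetric nogoods is essentially the cube of the number of states. With a small inductive invariant it is essentially the square, although checking the invariant of the spreading problem for a single step takes only polynomially many lines. No better policy for selecting shifted nogoods can close this gap. It requires stronger reasoning, such as induction over a set of nogoods, or a different model of the problem.

Two questions remain open. For the parity problem at horizons below $8^n$, our lower bound is linear in $H$, and we do not know whether each time step also costs a factor exponential in $n$. It would also be useful to know how often trained networks force their nogoods to specify entire states.
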